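# Progressive Hedging in the Square-Root Hessian Metric: An $O(1/N^2)$ Rate for Non-Smooth Stochastic Convex Programs with Bounded Solutions and Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Progressive hedging, like the alternating direction method of multipliers (ADMM), has error $O(1/N)$ after $N$ iterations on non-smooth problems. We show that a barrier term and $O(\log N)$ changes of metric improve this to $O(\vartheta/N^2)$ when an optimal solution and its multipliers have known uniform bounds. Here $\vartheta$ is the barrier parameter of a single subproblem, and the metric is built from square roots of barrier Hessians. The bound does not depend on the number of scenarios. When the coupling constraints are linear equations, each iteration solves the barrier subproblems and one weighted least squares problem, both exactly.

If only $p$-th moments are bounded, $2\le p\le\infty$, the error is $O(\vartheta^{1-2/p}/N^{2-2/p})$, measured by an exact penalty function. For every $p$ we prove a lower bound for all decomposition methods with messages of polynomial length. It matches the better of this rate and $O(1/N)$, in both the accuracy and the subproblem dimension. The match is up to a logarithmic factor for polyhedral coupling and a subpolynomial factor for linear coupling, provided the dimension is at least that factor.

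**Key Words:** Stochastic Programming, Progressive Hedging, ADMM, Self-Concordant Barrier, Decomposition, Lower Bounds

## 1 Introduction

We study the convex program

$$\min\ F(x)\equiv\sum_{i=1}^K\varrho_i f_i(x_i)\quad\text{s.t.}\quad x=(x_1,\dots,x_K)\in X. \tag{P}$$

The weights $\varrho_i>0$ sum to one, $X$ is closed and convex, and the $f_i:\Re^{n_i}\to\Re\cup\{+\infty\}$ are convex. We call each index $i$ a *block*. In a stochastic program a block is a scenario or a node of the scenario tree, and $X$ expresses nonanticipativity or the dynamics. The blocks are small, while $K$ may be enormous. We ask how many parallel passes over the blocks are needed if the count may not depend on $K$.

### 1.1 Background Review

For two-stage programs Mehrotra [15] gave such a count. His volumetric center method uses a number of passes proportional to the first-stage dimension, up to a logarithm. In his analysis of sampled cuts, a bound $\nu$ on the second-stage multipliers emerges as the measure of problem difficulty.

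The pass count relies on all coupling going through one small vector. With many stages, or a large first stage, the known methods have the following limitations.

- Interior point methods [4, 22, 8] need a number of iterations of order $\sqrt K$.
- Dong, Jiang, Lee, Padmanabhan and Ye [7] use nearly $\sum_i n_i$ subgradients, but request them one after another.
- Bounds for dual dynamic programming are exponential in the state dimension [12] or grow very quickly with the number of stages [3].
- Progressive hedging [19] is a form of Douglas–Rachford splitting or ADMM (see [2]). It needs $O(1/\epsilon)$ passes for accuracy $\epsilon$, whatever $K$ is [10].

To our knowledge $O(1/\epsilon)$ is the best published bound that is free of $K$ and polynomial in the block dimension and the number of stages. It is essentially tight for ADMM [6], and it is optimal for blocks of large dimension [1, 20]. The familiar faster rates need smoothness, strong convexity or an error bound.

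Several ingredients of our method have appeared before. Lin, Ma, Ye and Zhang [14] apply ADMM to barrier subproblems and obtain $O(\epsilon^{-1}\log\epsilon^{-1})$ iterations. Xiong and Freund [21] rescale a first-order method by a central-path Hessian. Giselsson and Boyd [9] study the choice of metric for smooth, strongly convex problems.

### 1.2 Contributions of this paper

Suppose each block has a $\vartheta$-self-concordant barrier. For a Lipschitz convex function on a ball in $\Re^n$ one can always take $\vartheta\le n+1$. Let $D$ and $\nu$ be known bounds on the $L^p$ norms of a solution and of the multipliers, and put

$$\kappa=\frac{\nu D}{\epsil},\qquad \alpha=\frac{p-2}{2p-2}\in[0,\tfrac12].$$

Accuracy $\epsilon$ is measured by the penalized error (1) below. For Lipschitz costs and $p=\infty$ this bounds the error in the objective.

1. **A faster rate (Theorem 5).** In exact arithmetic, progressive hedging with a barrier term and $O(\log\kappa)$ metrics needs $O(\vartheta^\alpha\kappa^{1-\alpha})$ iterations. For $p=\infty$ this is $O(\sqrt{\vartheta\kappa})$. Any moment beyond the second improves the classical exponent.
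2. **Only linear algebra between passes (Corollaries 6 and 7).** If $X$ is affine, there is no master problem to solve. For an explicit linear program with bounded solution and reduced costs, the method makes $O(\sqrt\kappa)$ solves with $O(\log\kappa)$ matrices, however many variables there are. Here $\epsilon$ is the error per variable.
3. **Optimality (Theorem 8).** For blocks of dimension $n$, every method with messages of polynomial length needs $\min\{\kappa,n^\alpha\kappa^{1-\alpha}\}/\Lambda$ passes, provided $n\ge\Lambda$. We have $\Lambda=O(\log\kappa)$ for polyhedral $X$, and $\Lambda=e^{O(\sqrt{\log\kappa})}$ for affine $X$.

The reason for the square root is simple. The cost of progressive hedging is governed by the mean *squared* distance to a primal-dual solution in the chosen metric. A small duality gap bounds the mean *unsquared* distance in the Hessian metric $H$. The assumptions bound the Euclidean distance. The inequality $\|v\|^2_{H^{1/2}}\le\|v\|_H\|v\|$ joins the two.

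### 1.3 Organization of this paper

Section 2 gives the assumptions and the error measure. Section 3 presents the method and its analysis. Section 4 specializes it to multistage and linear programs. Section 5 proves the lower bound.

### 1.4 Notation

The Euclidean norm is $\|v\|$, and $\|v\|_Z=\sqrt{v^TZv}$. We write $E[\cdot]=\sum_i\varrho_i(\cdot)$ and omit the block index inside $E$. We put $\|x\|_{(p)}=(E\|x\|^p)^{1/p}$ and $\|x\|_{(\infty)}=\max_i\|x_i\|$. The conjugate exponent of $p$ is $p'$, and $f^*$ is the conjugate of $f$. For $p=\infty$, the expression $\|v\|^p$ means $0$ if $\|v\|\le1$ and $+\infty$ otherwise.

## 2 The Block-Structured Convex Program

### 2.1 Problem Definition

Each block may have private recourse variables $w$. We write $u=(x,w)$ and

$$f_i(x)=\inf\{c_i^Tu\mid u=(x,w)\in Q_i\},\qquad f_i^*(y)=\sup_{u\in Q_i}\,(y^Tx-c_i^Tu).$$

For example, $Q_i$ may be the epigraph of $f_i$.

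### 2.2 Technical Assumptions

**A1.** Each $Q_i$ is closed and convex, has an interior point and contains no line. A $\vartheta$-self-concordant barrier $B_i$ for $Q_i$ is given, with $\vartheta\ge1$.

**A2.** Every nonzero recession direction of $Q_i$ of the form $(0,w)$ has positive cost.

**A3.** A pair $(x^0,y^0)$ and numbers $p\in[2,\infty]$, $D>0$, $\nu>0$ are given. Problem (P) has an optimal solution $x^*$, of finite value $F^*$, with $\|x^*-x^0\|_{(p)}\le D$.

A set as in A1 always has a barrier whose parameter is its dimension [13]. For linear and conic constraints the usual logarithmic barriers can be used. By A2, $f_i$ is closed and its infimum is attained when finite [18, Theorem 9.2].

### 2.3 Measuring the Error

For $\bar x\in X$ define

$$\mathrm{gap}(\bar x)=\sup_{\|y-y^0\|_{(p)}\le\nu}E[y^T\bar x-f^*(y)]-F^*. \tag{1}$$

Call $y^*$ an *optimal multiplier* if $y_i^*\in\partial f_i(x_i^*)$ for all $i$ and $E[{y^*}^T(x-x^*)]\ge0$ for all $x\in X$.

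**Proposition 1.** *Let $y^0=0$, $\bar x\in X$ and $\mathrm{gap}(\bar x)\le\epsilon$.*

*(i) If $p=\infty$ and $\psi_i\le f_i$ are convex $\nu$-Lipschitz functions, then $E\psi(\bar x)\le F^*+\epsilon$.*

*(ii) If some optimal multiplier has $\|y^*\|_{(p)}\le\nu/2$, then there is an $x'$ with $F(x')\le F^*+\epsilon$ and $\|x'-\bar x\|_{(p')}\le2\epsilon/\nu$.*

*Proof.* For (i) take $y_i\in\partial\psi_i(\bar x_i)$ in (1) and use $f_i^*\le\psi_i^*$.

For (ii), Fenchel duality gives
$$\mathrm{gap}(\bar x)=\inf_{x'}\,\{F(x')+\nu\|x'-\bar x\|_{(p')}\}-F^*.$$
Moreover $F(x')-F^*\ge E[{y^*}^T(x'-\bar x)]\ge-\frac\nu2\|x'-\bar x\|_{(p')}$. Hence the infimum is attained, and a minimizer has both properties. □

## 3 Progressive Hedging with a Changing Metric

In this section we divide $x$ by $D$, $y$ by $\nu$, and the costs by $\nu D$. Thus $D=\nu=1$.

The method keeps a pair $(\tilde x,\tilde y)$, positive definite matrices $Z_i$, and a number $\mu>0$. An iteration first solves, for each block,

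$$\hat u_i=(\hat x_i,\hat w_i)=\arg\min_{u=(x,w)}\ c_i^Tu+\mu B_i(u)-\tilde y_i^Tx+\tfrac12\|x-\tilde x_i\|_{Z_i}^2,\qquad \hat y_i=\tilde y_i+Z_i(\tilde x_i-\hat x_i). \tag{2}$$

The minimizer exists. Along any ray in $Q_i$ the barrier decreases at most logarithmically, while by A2 the other terms grow at least linearly. The iteration then computes

$$\tilde x^+=\arg\min_{x\in X}E\big[\tilde y^Tx+\tfrac12\|x-\hat x\|_Z^2\big],\qquad \tilde y_i^+=\tilde y_i+Z_i(\tilde x_i^+-\hat x_i). \tag{3}$$

### 3.1 Properties of the Barrier Subproblem

Fix a block and drop its index. Write $|h|=\|h\|_{\nabla^2B(\hat u)}$. We use the following standard facts [16, Sections 4.1 and 4.2]. They hold for all $\hat u,v\in\operatorname{int}Q$ and $u\in Q$.

- **(B1)** $\nabla^2B(\hat u)$ is positive definite, and $\hat u+h\in Q$ whenever $|h|\le1$.
- **(B2)** $\nabla B(\hat u)^Th\ge-\sqrt\vartheta\,|h|$ for all $h$, and $\nabla B(v)^T(u-v)\le\vartheta$.
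- **(B3)** $(\nabla B(v)-\nabla B(\hat u))^T(v-\hat u)\ge|v-\hat u|^2/(1+|v-\hat u|)$.

Let $S$ be the principal submatrix of $\nabla^2B(\hat u)^{-1}$ belonging to $x$, and define

$$H=\mu S^{-1}. \tag{4}$$

**Lemma 2.** *Let $\hat u,\hat y$ come from (2). For all $x$ and $y$ with $f(x)$ and $f^*(y)$ finite,*

$$\sqrt\mu\,\big(\|x-\hat x\|_H+\|y-\hat y\|_{H^{-1}}\big)\le(\hat x-x)^T(\hat y-y)+\big[f(x)+f^*(y)-y^Tx\big]+5\vartheta\mu .$$

*Proof.* The optimality condition of (2) is $c+\mu\nabla B(\hat u)=(\hat y,0)$.

Choose $u=(x,w)\in Q$ with $c^Tu=f(x)$. Put $r=|u-\hat u|$ and $v=(u+\hat u)/2$. By (B3) and (B2),
$$r-2\le\frac{r^2}{2+r}\le(\nabla B(v)-\nabla B(\hat u))^T(u-\hat u)\le2\vartheta-\nabla B(\hat u)^T(u-\hat u).$$
The matrix $S^{-1}$ is a Schur complement of the Hessian, so $\|x-\hat x\|_{S^{-1}}\le r$. Multiplying by $\mu$ gives

$$\sqrt\mu\,\|x-\hat x\|_H\le f(x)-c^T\hat u-\hat y^T(x-\hat x)+(2\vartheta+2)\mu. \tag{5}$$

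Next let $h=(h_x,h_w)$ satisfy $|h|\le1$. By (B1) the point $\hat u+h$ is admissible in the definition of $f^*(y)$. Therefore
$$f^*(y)+c^T\hat u-y^T\hat x\ \ge\ (y-\hat y)^Th_x+\mu\nabla B(\hat u)^Th\ \ge\ (y-\hat y)^Th_x-\mu\sqrt\vartheta .$$
The maximum of $(y-\hat y)^Th_x$ over such $h$ is $\|y-\hat y\|_S$. Hence

$$\sqrt\mu\,\|y-\hat y\|_{H^{-1}}\le f^*(y)+c^T\hat u-y^T\hat x+\mu\sqrt\vartheta. \tag{6}$$

Add (5) and (6) and use $\vartheta\ge1$. □

### 3.2 A Single Iteration

The next inequality underlies the usual $O(1/N)$ analysis [10]. We prove it because we need it for arbitrary $y$ and arbitrary starting pairs. Let
$$V(\tilde x,\tilde y)=\tfrac12E\big[\|\tilde x-x^*\|_Z^2+\|\tilde y-y\|_{Z^{-1}}^2\big].$$

**Lemma 3.** *For every $y$ and every $(\tilde x,\tilde y)$,*
$$E\big[(\hat x-x^*)^T(\hat y-y)+y^T(\tilde x^+-x^*)\big]\le V(\tilde x,\tilde y)-V(\tilde x^+,\tilde y^+).$$

*Proof.* Put $a=\tilde x-x^*$ and $b=\tilde y-y$, and define $a^+,b^+$ likewise. In each block, (2) and (3) give
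$$\hat x-x^*=a^++Z^{-1}(b-b^+),\qquad \hat y-y=b^++Z(a-a^+).$$
The inner product of these vectors equals
$${a^+}^Tb^++\tfrac12\big(\|a\|_Z^2-\|a^+\|_Z^2+\|b\|_{Z^{-1}}^2-\|b^+\|_{Z^{-1}}^2\big)-\tfrac12\|Z(a-a^+)-(b-b^+)\|_{Z^{-1}}^2 .$$
Optimality in (3) gives $E[{a^+}^T\tilde y^+]\le0$. Hence $E[{a^+}^Tb^+]\le-E[y^Ta^+]$, and the claim follows. □

### 3.3 Changing the Metric

Put $s=\vartheta\sqrt\mu$. After solving (2), a block forms

$$\Phi(x)=\frac{\|x-\hat x\|_H}{s}+\|x-x^0\|^p,\qquad \Psi(y)=\frac{\|y-\hat y\|_{H^{-1}}}{s}+\|y-y^0\|^p. \tag{7}$$

Let $\check x$ and $\check y$ minimize $\Phi$ and $\Psi$. We call them *anchors*. For $p=\infty$ they are projections onto unit balls.

**Lemma 4.** *For all $x$ and $y$,*
$$\|x-\check x\|^2_{H^\alpha}\le4s^{2\alpha}\Phi(x),\qquad \|y-\check y\|^2_{H^{-\alpha}}\le4s^{2\alpha}\Psi(y).$$

*Proof.* Assume $\Phi(x)$ is finite, and let $v=x-\check x$. Since $\Phi(\check x)\le\Phi(x)$, the triangle inequality gives $\|v\|_H\le2s\Phi(x)$ and $\|v\|\le2\Phi(x)^{1/p}$. For $p=\infty$ the second bound reads $\|v\|\le2$.

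Hölder's inequality in an eigenbasis of $H$ gives
$$\|v\|_{H^\alpha}^2\le\|v\|_H^{2\alpha}\|v\|^{2-2\alpha}\le4s^{2\alpha}\Phi(x)^{2\alpha+(2-2\alpha)/p}.$$
The last exponent equals one, by the choice of $\alpha$. The same argument with $H^{-1}$ proves the second claim. □

### 3.4 The Algorithm and its Convergence

Below, $\operatorname{avg}$ denotes the average over the iterations of one phase.

**Algorithm 1 (Rescaled Progressive Hedging).**

**Input.** $x^0,y^0,p,\vartheta$ and an integer $J\ge0$. Set $k=0$, $N_0=1$, $Z_i=I$ and $(\tilde x,\tilde y)=(x^0,y^0)$.

**Step 1. (Start phase $k$)** Set $\mu=2^{-k}/\vartheta$. Perform Steps 2 and 3 a total of $N_k$ times, then go to Step 4.

**Step 2. (Subproblems)** For each block solve (2). Compute $H_i$ from (4) and the anchors $\check x_i,\check y_i$ from (7).

**Step 3. (Projection)** Compute (3) and set $(\tilde x,\tilde y)=(\tilde x^+,\tilde y^+)$.

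**Step 4. (Termination check)** Let $\bar x^k=\operatorname{avg}\tilde x^+$. If $k=J$, return $\bar x=\sum_{j=0}^J4^j\bar x^j\big/\sum_{j=0}^J4^j$.

**Step 5. (Change the metric)** For each block set, in this order,
$$Z_i=\operatorname{avg}H_i^\alpha,\qquad \tilde x_i=Z_i^{-1}\operatorname{avg}(H_i^\alpha\check x_i),\qquad \tilde y_i=\operatorname{avg}\check y_i .$$
Set $N_{k+1}=\lceil8\vartheta^\alpha2^{k(1-\alpha)}\rceil$, increase $k$ by one, and go to Step 1.

We state the result in the original units.

**Theorem 5.** *Assume A1–A3 and exact computation. Let $\kappa=\nu D/\epsilon\ge1$ and $J=\lceil\log_2(12\kappa)\rceil$. Algorithm 1 returns $\bar x\in X$ with $\mathrm{gap}(\bar x)\le\epsilon$. It uses $J+1$ metrics and*
$$N\le22\,\vartheta^\alpha(24\kappa)^{1-\alpha}$$
*iterations. In terms of the number $N$ of iterations performed, $\mathrm{gap}(\bar x)=O(\vartheta^{1-2/p}\nu D/N^{2-2/p})$, with an absolute constant.*

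*Proof.* Fix $y$ with $\|y-y^0\|_{(p)}\le1$ and all $f_i^*(y_i)$ finite. Put $G_i=f_i(x_i^*)+f_i^*(y_i)-y_i^Tx_i^*$. We must bound the affine function
$$\Gamma(x)=E[y^Tx-f^*(y)]-F^*=E[y^T(x-x^*)-G]$$
at $\bar x$. In phase $k$ let $\gamma_k=\vartheta\mu=2^{-k}$, and define
$$W_k=\operatorname{avg}E\big[(\hat x-x^*)^T(\hat y-y)+G\big]+5\gamma_k .$$
By Lemma 2,

$$W_k\ge\sqrt\mu\,\operatorname{avg}E\big[\|x^*-\hat x\|_H+\|y-\hat y\|_{H^{-1}}\big]\ge0. \tag{8}$$

Let $V_k$ be the value of $V$ at the start of phase $k$, in the metric of that phase. Summing Lemma 3 over the phase gives

$$\Gamma(\bar x^k)+W_k\le V_k/N_k+5\gamma_k. \tag{9}$$

We now bound $V_{k+1}$. The function $(v,Z)\mapsto v^TZ^{-1}v$ is jointly convex. Apply Jensen's inequality to the pairs $(H^\alpha(x^*-\check x),H^\alpha)$ and $(y-\check y,H^\alpha)$. The quantities set in Step 5 then satisfy
$$\|x^*-\tilde x\|_Z^2\le\operatorname{avg}\|x^*-\check x\|_{H^\alpha}^2,\qquad \|y-\tilde y\|_{Z^{-1}}^2\le\operatorname{avg}\|y-\check y\|_{H^{-\alpha}}^2 .$$
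We have $E\|x^*-x^0\|^p\le1$, $E\|y-y^0\|^p\le1$ and $s\sqrt\mu=\gamma_k$. So Lemma 4 and (8) give
$$V_{k+1}\le2s^{2\alpha}\operatorname{avg}E[\Phi(x^*)+\Psi(y)]\le2s^{2\alpha}\,(W_k/\gamma_k+2).$$

Since $s^2=\vartheta\gamma_k$, we have $N_{k+1}\ge8s^{2\alpha}/\gamma_k$. Thus $V_{k+1}/N_{k+1}\le W_k/4+\gamma_{k+1}$. Also $V_0\le1$. With $W_{-1}=0$, inequality (9) becomes
$$\Gamma(\bar x^k)+W_k\le\tfrac14W_{k-1}+6\cdot2^{-k},\qquad k=0,\dots,J.$$

Multiply by $4^k$ and add. The $W$ terms telescope and $W_J\ge0$, so $\sum_k4^k\Gamma(\bar x^k)\le12\cdot2^J$. Hence $\Gamma(\bar x)\le12\cdot2^{-J}\le1/\kappa$. The iterates do not depend on $y$, so the same bound holds for $\mathrm{gap}(\bar x)$. The point $\bar x$ lies in $X$ by convexity.

Finally, $2^{1-\alpha}\ge\sqrt2$ gives
$$N\le1+9\vartheta^\alpha\sum_{k<J}2^{k(1-\alpha)}\le22\,\vartheta^\alpha2^{J(1-\alpha)}.$$
The bound on $N$ follows from $2^J\le24\kappa$. The last claim follows by eliminating $J$, since $1/(1-\alpha)=2-2/p$ and $\alpha/(1-\alpha)=1-2/p$. □

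## 4 Multistage Stochastic Programs and Linear Programs

### 4.1 Multistage Programs

Consider a scenario tree with $T$ stages. Node $v$ has probability $P_v>0$, parent $v^-$, and decision $x_v\in\Re^n$. The problem is

$$\min\ \sum_vP_v\psi_v(x_v)\quad\text{s.t.}\quad A_vx_v+A'_vx_{v^-}=b_v\ \text{ for all }v, \tag{10}$$

with no parent term at the root. Each $A_v$ has full row rank.

**Corollary 6.** *Let every $\psi_v$ be convex and $\nu$-Lipschitz. Suppose (10) has an optimal solution with $\|x_v^*\|\le D$ for all $v$. Let $\vartheta$-self-concordant barriers be given for the sets $\{(x,w)\mid\psi_v(x)\le w,\ \|x\|\le D\}$; barriers with $\vartheta\le n+1$ exist. For $0<\rho\le T\nu D$, Algorithm 1 finds a feasible $\rho$-optimal policy in at most*
$$108\sqrt{\vartheta T\nu D/\rho}$$
*iterations. Step 2 is independent across nodes. Step 3 takes $O(n^2)$ operations per node, after $O(n^3)$ operations per node at each change of metric.*

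*Proof.* Take the nodes as blocks, with $\varrho_v=P_v/T$, $p=\infty$, $x^0=y^0=0$ and $\epsilon=\rho/T$. Apply Theorem 5 and Proposition 1(i).

Problem (3) is a separable quadratic program with the constraints of (10). Eliminating the nodes from the leaves upward gives quadratic cost-to-go functions whose matrices depend only on the $Z_v$. These matrices are computed once per phase. One backward and one forward sweep then solve (3). □

### 4.2 Linear Programs

Consider $\min\{c^Tx\mid Ax=b,\ x\ge0\}$, with $K$ variables and $A$ of full row rank.

**Corollary 7.** *Suppose an optimal solution has entries at most $D$, and an optimal vector $z^*$ of reduced costs has entries at most $\nu/2$. Let $\kappa=\nu D/\epsilon\ge1$. In at most $108\sqrt\kappa$ iterations Algorithm 1 finds $\bar x$ with*
$$A\bar x=b,\qquad \frac1K|c^T\bar x-c^Tx^*|\le\epsilon,\qquad \frac1K\sum_i\max\{0,-\bar x_i\}\le\frac{2\epsilon}{\nu}.$$
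*An iteration takes $O(K)$ scalar operations, $O(1)$ products with $A$ and $A^T$, and one solve with $AZ^{-1}A^T$. Only $\lceil\log_2(12\kappa)\rceil+1$ diagonal matrices $Z$ occur.*

*Proof.* Use scalar blocks with $\varrho_i=1/K$, $Q_i=\Re_+$ and $B_i=-\ln x$. Take $\vartheta=1$, $p=\infty$, $x^0=0$ and $y^0=c$. Subproblem (2) reduces to a quadratic equation. We have $H_i^{1/2}=\sqrt\mu/\hat x_i$, and the anchors are found by clipping.

Let $\Delta=\sum_i\max\{0,-\bar x_i\}$. In (1) take $y_i=c_i-\nu$ where $\bar x_i<0$, and $y_i=c_i$ elsewhere. This gives
$$c^T(\bar x-x^*)+\nu\Delta\le K\epsilon.$$
Also $c^T(\bar x-x^*)={z^*}^T\bar x\ge-\nu\Delta/2$. The two inequalities imply both bounds. □

**Remark 1 (Measure of Problem Difficulty).** As [15] points out, a uniform bound on the multipliers can be extremely large. Theorem 5 and Proposition 1(ii) allow moment bounds instead. With fourth moments of the solution and the multipliers, the count is $O(\vartheta^{1/3}\kappa^{2/3})$.

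**Remark 2 (Network Flows).** In a directed network with $K$ arcs of unit capacity, let $X$ be the space of source–sink flows, ignoring capacities. Maximize the flow value minus $\sum_e\operatorname{dist}(x_e,[0,1])$. By the max-flow min-cut theorem the optimum is the maximum flow value. Here $\vartheta$, $\nu$ and $D$ are constants. So $N$ electrical flow computations, with $O(\log N)$ different resistance vectors, give error $O(K/N^2)$.

For $N=K^{1/3}$ this is the trade-off reached by Kathuria, Liu and Sidford [11]. Their iterations solve nonlinear $\ell_2$–$\ell_p$ flow problems by methods specific to graphs. Theirs is the closest earlier instance of the exponent two that we know.

## 5 A Lower Bound for All Decomposition Methods

### 5.1 The Model

Processor $i$ knows $f_i$. A coordinator knows all other data. In each *round* the coordinator sends arbitrary messages, and each processor replies with $\lfloor\kappa^{C_0}\rfloor$ bits, where $C_0\ge1$ is any fixed constant. Computation is unrestricted and randomness is shared.

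A reply may contain cuts, columns, proximal points or Hessians, to any polynomial number of digits. Theorem 5 is stated in exact arithmetic, so the comparison below concerns the number of rounds.

**Theorem 8.** *There is a constant $C$, depending only on $C_0$, such that the following holds for all $p\in[2,\infty]$ and $\kappa\ge C$. Consider either of two cases:*

*(a) $X$ is a polytope and $\Lambda=C\ln\kappa$;*

*(b) $X$ is affine and $\Lambda=\exp(C\sqrt{\ln\kappa})$.*

*For every integer $n\ge\Lambda$ there is a family of instances satisfying A1–A3, with $n_i\le n$, $\vartheta\le n+1$ and $x^0=y^0=0$, that has the following property. Any method that, on each instance, returns $\bar x\in X$ with $\mathrm{gap}(\bar x)\le\nu D/\kappa$ with probability at least $2/3$ needs at least*
$$\min\{\kappa,\ n^\alpha\kappa^{1-\alpha}\}/\Lambda$$
*rounds. For $p=\infty$ the $f_i$ are $\nu$-Lipschitz and the gap equals $F(\bar x)-F^*$.*

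Theorem 5 attains both terms of the minimum. For the first, run it with $p=2$, which only weakens A3 and enlarges the gap.

We hide a long composition of random maps in the blocks. A single block enforces one step of the composition, but it magnifies errors by a constant factor. Routing each step through an error-correcting code keeps these factors from multiplying.

### 5.2 Two Auxiliary Results

The first lemma is a form of the pointer chasing bound of Nisan and Wigderson [17]. Write $[M]=\{1,\dots,M\}$.

**Lemma 9.** *Let $\pi_1,\dots,\pi_\tau:[M]\to[M]$ be independent uniformly random maps. Put $a_0=1$ and $a_t=\pi_t(a_{t-1})$. Player $t$ knows $\pi_t$. In each round all players simultaneously broadcast $\beta\ge1$ bits each. If $M\ge8\tau^3\beta$, then after $\tau-1$ rounds the broadcasts allow $a_\tau$ to be guessed with probability at most $1/2$.*

*Proof.* Fix the shared randomness. Let player $t$ additionally announce $a_t$ in round $t$. Let $\mathcal H_t$ denote all announcements in the first $t$ rounds. The inputs consistent with $\mathcal H_t$ form a product set, so the maps are independent given $\mathcal H_t$.

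Consequently only a player's own messages carry information about that player's map, and $I(\pi_{t+1};\mathcal H_t)\le t\beta$. The values of $\pi_{t+1}$ are independent, so $\sum_aI(\pi_{t+1}(a);\mathcal H_t)\le t\beta$.

Let $\Delta_t(a)$ be the total variation distance between the uniform law and the law of $\pi_{t+1}(a)$ given $\mathcal H_t$. By the inequalities of Pinsker and Jensen, $\frac1M\sum_a\Delta_t(a)$ has mean at most $\sqrt{\tau\beta/2M}$.

Let $\delta_t$ be the mean of $\Delta_t(a_t)$, so that $\delta_0=0$. The function $\Delta_t$ is determined by $\mathcal H_{t-1}$ and the message of player $t+1$ in round $t$. Given $\mathcal H_{t-1}$, it is therefore independent of $a_t$. The conditional law of $a_t$ is at distance $\Delta_{t-1}(a_{t-1})$ from uniform. Since $0\le\Delta_t\le1$,
$$\delta_t\le\delta_{t-1}+\sqrt{\tau\beta/2M}.$$
Thus $\delta_{\tau-1}\le1/4$, and a guess succeeds with probability at most $1/M+1/4\le1/2$. □

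**Lemma 10.** *For integers $q,M\ge2$ and $m=\lceil6q\ln M\rceil$, there are $M$ words in $[q]^m$ of which any two agree in at most $2m/q$ positions.*

*Proof.* By Chernoff's bound, two random words violate the condition with probability at most $e^{-m/3q}\le M^{-2}$. Take a union bound over the pairs. □

Apply the lemma with $q=4$, and encode each letter by a coordinate vector. After normalization we obtain unit vectors $e_1,\dots,e_M\in\Re_+^d$, with $d=O(\ln M)$ and
$$0\le e_a^Te_b\le\tfrac12\qquad(a\ne b).$$

### 5.3 The Building Blocks

A *state* is a vector $\omega=(s,z,z')\in\Re^{1+2d}$. For labels $a,b\in[M]$ define
$$\omega(a,b)=(1,e_a,e_b),\qquad \ell_{ab}(\omega)=(s-e_b^Tz')-4(s-e_a^Tz).$$
The linear form $\ell_{ab}$ has norm less than 6.

The *leaf cone* of a map $\pi$ is generated by the states $\omega(b,\pi(b))$, $b\in[M]$. Checking the generators shows that, for every $a$,

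$$\ell_{a,\pi(a)}\le0\quad\text{on the leaf cone of }\pi. \tag{11}$$

Fix an integer $R\ge1$ and put $q=24R$. Assign to the labels the words of length $m$ given by Lemma 10. The *inner cone* consists of vectors $(\omega,(\omega_{ri\sigma}))$ with $r\in[R]$, $i\in[m]$ and $\sigma\in[q]$. It has one generator for each sequence of labels $b_0,\dots,b_R$, namely
$$\omega=\omega(b_0,b_R),\qquad \omega_{ri\sigma}=\begin{cases}\omega(b_{r-1},b_r)&\text{if the }i\text{-th letter of }b_{r-1}\text{ is }\sigma,\\0&\text{otherwise.}\end{cases}$$

Put $\theta_r=2(1+16/q)^{R-r}$. Since $(1+16/q)^R\le e^{2/3}<2$, we have $\theta_r\le4$.

**Lemma 11.** *Let $a_0,\dots,a_R$ be any labels, and let $\sigma(r,i)$ be the $i$-th letter of $a_{r-1}$. On the inner cone,*

$$\ell_{a_0a_R}(\omega)-\sum_{r=1}^R\frac{\theta_r}{m}\sum_{i=1}^m\ell_{a_{r-1}a_r}(\omega_{r,i,\sigma(r,i)})\le0. \tag{12}$$

*Proof.* It suffices to check a generator. Let $\chi_r=1$ if $b_r\ne a_r$, and $\chi_r=0$ otherwise. Let $Y_r=\frac1m\sum_i\ell_{a_{r-1}a_r}(\omega_{r,i,\sigma(r,i)})$.

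If $\chi_{r-1}=0$, then $Y_r=1-e_{a_r}^Te_{b_r}\ge\chi_r/2$. If $\chi_{r-1}=1$, then at most $2m/q$ terms of the sum are nonzero and each is at least $-4$, so $Y_r\ge-8/q$. In both cases
$$\chi_r\le(1+16/q)\chi_{r-1}+2Y_r .$$
Iterating gives $\chi_R\le2\chi_0+\sum_r\theta_rY_r$. Finally, $\ell_{a_0a_R}(\omega)\le\chi_R-2\chi_0$. □

### 5.4 Proof of Theorem 8

Take $h=1$ in case (a) and $h=\lceil\sqrt{\ln\kappa}\,\rceil$ in case (b). Put $M=\lceil8\kappa^{C_0+6}\rceil$. Positive integers $g$ and $R$, with $\tau\equiv R^h\le\kappa$, are chosen at the end. An instance is specified by maps $\pi_1,\dots,\pi_\tau$, with labels $a_t$ as in Lemma 9.

**The tree.** Form a tree of depth $h$ in which the children of an inner node are indexed by $(r,i,\sigma)$. The root has the time interval $[0,\tau]$. Child $(r,i,\sigma)$ has the $r$-th of $R$ equal parts of its parent's interval.

The vector of a leaf with interval $[t-1,t]$ is a state, and its cone is the leaf cone of $\pi_t$. The vector of an inner node consists of its own state and a copy of each child's state. Its cone is the inner cone. We impose linear equations saying that each copy equals the child's own state, and that the root state has $s=1$ and $z=e_1$.

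In case (b) these equations define $X$. In case (a) we also require the root vector to lie in its cone, and then project it out. This gives a polytope $X$ in the leaf variables, on which the root's $z'=\sum_\sigma z'_{R1\sigma}$ is a linear function. In both cases $X$ does not depend on the maps.

Call the root *active*. A child $(r,i,\sigma)$ of an active node is active if $\sigma$ is the $i$-th letter of $a_t$, where $t$ is the left end of the child's interval. Give each active node the generator belonging to its true labels, and give all other nodes the vector zero. This assignment satisfies the equations, and every node lies in its cone.

**The blocks.** At depth $j$, consider the $q^j$ nodes whose paths from the root share all indices $r$ and $i$. Exactly one of them is active. Split them into $\lceil q^j/g\rceil$ groups of at most $g$ nodes, and make each group a block. In case (a) only depth 1 is used. The fraction of blocks at depth $j$ that contain an active node is
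$$\phi_j=1/\lceil q^j/g\rceil .$$

Give the depths in use equal total probability, divided equally among their blocks. A block at depth $j$ then has probability at least $\phi_j/((h+1)(Rm)^j)$. Its variable is $\phi_j^{-1/p}$ times the list of its node vectors.

The function of a block is $L$ times the distance to the product of its nodes' cones, where $L=\nu(\min_i\varrho_i)^{-1/p}$ and $\nu$ is fixed below. The cones are pointed, so the epigraphs satisfy A1 and A2.

The assignment above gives $F^*=0$ and $\|x^*\|_{(p)}\le D$. Here $D=\sqrt3$ in case (a), and $D=\sqrt{3(1+Rm)}$ in case (b).

**A dual vector.** For an active node $v$, let $\lambda_v$ be the linear form in (11) or (12) for its true labels. Thus $\lambda_v\le0$ on the cone of $v$. For nodes that belong to blocks, its norm is at most $G$, where $G=6$ in case (a) and $G=30R$ in case (b).

Give the root the weight $\eta=1$. Give an active child $(r,i,\sigma)$ its parent's weight times $\theta_r/m$. Weights at depth $j$ are at most $(4/m)^j$. When the equations hold, the following sum telescopes:

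$$\sum_{v\text{ active}}\eta_v\lambda_v=\ell_{1,a_\tau}(\omega_{\rm root})=1-e_{a_\tau}^Tz'. \tag{13}$$

On the block $i$ containing an active node $v$ of depth $j$, let $y_i=\eta_v\phi_j^{1/p}\lambda_v/\varrho_i$. On the other blocks let $y_i=0$. Then $\|y_i\|\le(h+1)G(4R)^j\phi_j^{1/p-1}$. Since $\phi_j$ is nonincreasing in $j$,
$$\|y\|_{(p)}\le\nu\equiv(h+1)\,G\,(4R)^h\,\phi_h^{2/p-1}.$$

Each $y_i$ has norm at most $L$ and is nonpositive on the cone of its block. Hence $f_i^*(y_i)\le0$. In case (a) the root's term in (13) is nonpositive on $X$. So in both cases every $\bar x\in X$ satisfies

$$1-e_{a_\tau}^Tz'\le E[y^T\bar x]\le\mathrm{gap}(\bar x). \tag{14}$$

**A solution reveals $a_\tau$.** Suppose $\mathrm{gap}(\bar x)\le1/10$. We claim that $\|z'\|\le1.01$. This is clear in case (a).

In case (b), let $\delta$ be the distance of the root vector from its cone, and suppose $\delta>0$. Use in (1) a vector supported on the root block, equal to $\nu$ times the unit vector pointing from the nearest point of the cone to the root vector. This gives $\nu\delta/(h+1)\le1/10$, so $\delta\le1/300$. On the cone $\|z'\|\le s$, and the claim follows.

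By (14), $e_{a_\tau}^Tz'\ge0.9$. No other label $b$ has this property, because
$$(e_{a_\tau}+e_b)^Tz'\le1.01\sqrt3<1.8 .$$
So $\bar x$ determines $a_\tau$.

**Counting rounds.** Let player $t$ simulate the processors whose functions depend on $\pi_t$. For large $\kappa$ their number is at most
$$(mq)^h\le\tau^2\,(O(\ln\kappa))^h\le\kappa^3 .$$
All other messages can be computed from the players' broadcasts. Lemma 9 applies with $\beta\le\kappa^{C_0+3}$. Therefore a method that reaches gap $1/10$ with probability $2/3$ needs at least $\tau$ rounds.

**Choice of parameters.** Choose $\Lambda_0$ so that, for every $R\le\kappa^{1/h}$, it bounds both $10(h+1)GD\cdot100^h$ and the dimension of a node vector that belongs to a block. In case (a) we can take $\Lambda_0=O(\ln\kappa)$. In case (b) we have $R\le e^h$, so we can take $\Lambda_0=e^{O(h)}$.

Choose $C$ so large that $\Lambda\ge2^{h+1}\Lambda_0$ and $\kappa\ge\Lambda_0$. Set
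$$g=\Big\lfloor\frac{\min\{n,\kappa\}}{\Lambda_0}\Big\rfloor,\qquad \tau_0=g^\alpha\Big(\frac{\kappa}{\Lambda_0}\Big)^{1-\alpha},\qquad R=\lfloor\tau_0^{1/h}\rfloor .$$
Then $1\le g\le\tau_0\le\kappa$, and every block has dimension at most $n$. Also $1/\phi_h\le25^h\tau_0/g$. Hence
$$10\nu D\le\Lambda_0\,\tau_0\,(\tau_0/g)^{1-2/p}=\kappa .$$
So the accuracy $\nu D/\kappa$ in the theorem is at most $1/10$. The number of rounds is therefore at least
$$\tau\ge\frac{\tau_0}{2^h}\ge\frac{\min\{n,\kappa\}^\alpha\kappa^{1-\alpha}}{2^{h+1}\Lambda_0}\ge\frac{\min\{\kappa,\ n^\alpha\kappa^{1-\alpha}\}}{\Lambda}.\qquad\square$$

## 6 Conclusions

The $O(1/N)$ rate of progressive hedging reflects an analysis that uses only second moments of the solution and its multipliers. Under a bound on any higher moment, a fractional power of the barrier Hessian gives a faster rate that is still independent of the number of scenarios. In the model of Section 5, the resulting number of rounds is optimal in the accuracy and the block dimension, for every moment order, up to the factor $\Lambda$.

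Three questions remain open here. The lower bound needs blocks of at least logarithmic dimension, so it does not show that Corollary 7 is optimal. The algorithm needs the bounds $D$ and $\nu$ as input. We have not analyzed inexact subproblem solutions or tested the method numerically.
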